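\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[top=2.5cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\sa}{\mathsf a}
\newcommand{\sfb}{\mathsf b}
\newcommand{\sd}{\mathsf d}
\newcommand{\sk}{\mathsf k}
\newcommand{\K}{\mathcal K}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Zer}{Zer}
\DeclareMathOperator{\Fix}{Fix}

\title[Exact convergence regions for backward-forward systems]{Exact convergence regions for variable metric backward-forward dynamical systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Dynamical systems; monotone inclusion; backward-forward method; variable metric; cohypomonotone operator; critical step size}

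\begin{document}

\begin{abstract}
We determine the parameters for which the variable metric backward-forward and forward-backward dynamical systems converge for every solvable inclusion given by a cohypomonotone and a cocoercive operator. We do the same when the first operator has a convex potential, and when the second has one. Each of the three conditions is explicit, necessary and sufficient, and includes its boundary. The residual is $o(t^{-1/2})$ inside each region and, apart from one degenerate case, only $o(t^{-1/4})$ on the boundary. Both rates are optimal. In particular, if the operators are monotone and one of them is a subdifferential, both systems converge for every step size and every metric. This answers a question of Abbas and Attouch.
\end{abstract}

\maketitle

\section{Introduction}

Let $H$ be a real Hilbert space. We consider the problem
\begin{equation}\label{prob}
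\text{find } v\in H \text{ with } 0\in (A+B)v,
\end{equation}
where $A:H\to2^H$, and $B:H\to H$ is $\beta$-cocoercive with $\beta>0$.

For maximally monotone $A$ and $0<\gamma<2\beta$, Bo\c t and Csetnek \cite{BC17} proved weak convergence of the trajectories of
\begin{equation}\label{fb0}
\dot u(t)=\lambda(t)\big[J_{\gamma A}(I-\gamma B)u(t)-u(t)\big],
\end{equation}
with residual $o(t^{-1/2})$. Exponential rates for strongly monotone problems are in \cite{BC18}. For $A=\partial\Phi$, Abbas and Attouch \cite[Theorem 4.2]{AA} allowed $\gamma<4\beta$, and they asked whether the bound on $\gamma$ can be removed \cite[Remark 4.3]{AA}. No bound is needed when $B$ is a gradient, by an energy argument that goes back to Antipin \cite{An} and Bolte \cite{Bo}. For normal cones in $\mathbb R^n$, there are also stability results based on gap functions \cite{PP,XW}. Extending \cite{AAS}, Abbas and Attouch \cite[Theorem 1.8]{AA} showed that the system with the two steps reversed,
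\[
\dot u(t)=(I-\gamma B)\operatorname{prox}_{\gamma\Phi}u(t)-u(t),
\]
converges for all $\gamma>0$.

Starting from the algorithm of Attouch, Peypouquet and Redont \cite{APR}, Gautam, Sahu and Yao \cite{GSY} introduced the variable metric backward-forward system
\begin{equation}\label{BF}
\dot u(t)=\lambda(t)\big[(I-\gamma M^{-1}B)J^M_{\gamma A}u(t)-u(t)\big],\qquad u(0)=u_0,
\end{equation}
and its forward-backward companion
\begin{equation}\label{FB}
\dot u(t)=\lambda(t)\big[J^M_{\gamma A}(I-\gamma M^{-1}B)u(t)-u(t)\big],\qquad u(0)=u_0.
\end{equation}
Here $M$ is strongly positive, $J^M_{\gamma A}=(I+\gamma M^{-1}A)^{-1}$, and $A$ is maximally $\rho$-cohypomonotone with $\rho=\gamma-\alpha$. For $M=I$, their main result \cite[Theorem 3.2]{GSY} gives weak convergence when $\gamma<2\min\{\alpha,\beta\}$. The widest range known to us in this setting is $\gamma<2\sqrt{\alpha\beta}$, together with the point $\gamma=2\alpha=2\beta$. It follows from \cite{BC17} and the composition rule for conically averaged operators of Bartz, Dao and Phan \cite[Proposition 2.5]{BDP} and Giselsson and Moursi \cite[Theorem 4.2]{GM}.

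In this paper we find the exact range, for an arbitrary metric. Let $m_1\le m_2$ be the smallest and largest points of the spectrum of $M$. We distinguish three classes of pairs $(A,B)$. The class $\mathcal P_1$ contains all pairs. In $\mathcal P_2$, the operator $A^{-1}+\rho I$ is the subdifferential of a proper lower semicontinuous convex function; for $\rho=0$ this means $A=\partial\Phi$. In $\mathcal P_3$, the operator $B$ is the gradient of a convex function. Theorems \ref{main} and \ref{sharp} show that either system converges for every solvable problem in $\mathcal P_j$ if and only if condition (C$j$) holds:
\begin{gather}
\gamma^2\le4\beta m_l(\gamma-\rho m_l)\quad\text{for } l=1,2;\tag{C1}\\
\rho\le\frac{4m_1m_2}{(m_1+m_2)^2}\,\beta;\tag{C2}\\
\rho\le\beta\quad\text{and}\quad\rho\,(m_2-m_1)\le\sqrt{\beta-\rho}\,\sum_{l=1}^2\sqrt{m_l(\gamma-\rho m_l)}.\tag{C3}
\end{gather}
For $M=I$, condition (C1) reads $\gamma\le2\sqrt{\alpha\beta}$, while (C2) and (C3) both read $\gamma\le\alpha+\beta$. So the minimum in \cite{GSY} is replaced by the geometric mean in general, and by the arithmetic mean when one operator has a potential. We also find the optimal rate of the residual at every point of the three regions.

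Sufficiency of (C1) with strict inequalities is a routine metric version of \cite{BDP,GM}. The main work is on the boundary of (C1), where the governing operator need not be cocoercive, and under (C2) and (C3), where it need not be monotone. Our first energy extends those of \cite{An,Bo,AA}. The pointwise rates come from a second energy built on filtered velocities. In the language of control theory, these energies correspond to multipliers of Popov and Zames--Falb type \cite{ZF}.

Section \ref{s2} contains a normalization and the lemmas we need. Convergence is proved in Section \ref{s3}. The examples of Section \ref{s4} show that the conditions and the rates cannot be improved.

\section{Preliminaries}\label{s2}

For a bounded self-adjoint operator $L$, we write $L\succeq0$ if $L$ is positive, and then $\|x\|_L^2=\ip{Lx}{x}$. We write $L\succ0$ if $L$ is strongly positive. Our standing assumptions are:
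\begin{itemize}
\item[(A1)] $A$ is maximally $\rho$-cohypomonotone, that is, $A^{-1}+\rho I$ is maximally monotone, where $\rho\in\mathbb R$;
\item[(A2)] $B$ is $\beta$-cocoercive;
\item[(A3)] $\Zer(A+B)\neq\emptyset$;
\item[(A4)] $M\succ0$ and $\gamma>\max\{0,\rho m_2\}$;
\item[(A5)] $\lambda\ge0$ is locally integrable and $\Lambda(t):=\int_0^t\lambda\to\infty$.
\end{itemize}
The inequality in (A4) makes $J^M_{\gamma A}$ well defined. For $M=I$ it says that $\gamma,\alpha>0$. We say that (C$j$) holds \emph{strictly} if all its inequalities are strict.

\begin{definition}
Let $\sa\succ0$. An operator $P:H\to H$ is \emph{$\sa$-cocoercive} if
\[
\ip{Px-Px'}{x-x'}\ge\|Px-Px'\|_{\sa}^2\qquad\text{for all }x,x'\in H.
\]
We call $P$ a \emph{gradient} if $P=\nabla f$ for a differentiable convex function $f$.
\end{definition}

If $\sa\succeq a_0I$ with $a_0>0$, an $\sa$-cocoercive operator is $1/a_0$-Lipschitz. An $\sa$-cocoercive gradient $P=\nabla f$ satisfies
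\begin{equation}\label{interp}
f(x')-f(x)-\ip{Px}{x'-x}\ge\tfrac12\|Px'-Px\|_{\sa}^2 .
\end{equation}
This is the standard inequality for convex functions with nonexpansive gradient \cite[Theorem 18.15]{BaCo}, applied to $f\circ\sa^{1/2}$.

Put $S=\gamma M^{-1}$, $A^M_\gamma=(A^{-1}+S)^{-1}$, $B^M_{-\gamma}=(B^{-1}-S)^{-1}$, and
\[
\hat A=S^{1/2}A_\gamma^MS^{1/2},\qquad \hat B=S^{1/2}BS^{1/2},\qquad \sa_A=I-\frac\rho\gamma M,\qquad\sa_B=\frac\beta\gamma M.
\]
Note that $A$ and $B$ can be recovered from $\hat A$ and $\hat B$.

\begin{proposition}\label{normal}
Let {\rm(A4)} hold.
\begin{itemize}
\item[(a)] {\rm(A1)} holds if and only if $\hat A$ is everywhere defined, single-valued and $\sa_A$-cocoercive. {\rm(A2)} holds if and only if $\hat B$ is $\sa_B$-cocoercive.
\item[(b)] Under {\rm(A1)} and {\rm(A2)}, the pair $(A,B)$ belongs to $\mathcal P_2$ if and only if $\hat A$ is a gradient, and to $\mathcal P_3$ if and only if $\hat B$ is a gradient.
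\item[(c)] $J^M_{\gamma A}=I-SA^M_\gamma=S^{1/2}(I-\hat A)S^{-1/2}$ and $I-SB=S^{1/2}(I-\hat B)S^{-1/2}$.
\end{itemize}
\end{proposition}

\begin{proof}
The statements about $B$ are changes of variable. Let $G=A^{-1}+\rho I$ and $L=S-\rho I\succ0$, so that $A^M_\gamma=(G+L)^{-1}$.

(a) The operator $G$ is monotone exactly when the graph of $(G+L)^{-1}$ satisfies the $L$-cocoercivity inequality. By Minty's theorem for the inner product $\ip{L\cdot}{\cdot}$, a monotone $G$ is maximal exactly when $G+L$ is onto. Finally, $S^{-1/2}LS^{-1/2}=\sa_A$.

(b) If $G=\partial\phi$, then $A^M_\gamma=\nabla(\phi+\frac12\|\cdot\|_L^2)^*$. Conversely, let $A^M_\gamma=\nabla f$. The graph of $G^{-1}$ consists of the pairs $(\xi,p)=(x-L\nabla f(x),\nabla f(x))$. For two such pairs, \eqref{interp} can be written as $\ip{p}{\xi'-\xi}\le F(x')-F(x)$, where $F=f-\frac12\|\nabla f\|_L^2$. So the maximally monotone operator $G^{-1}$ is cyclically monotone. By Rockafellar's theorem it is a subdifferential, and hence so is $G$.

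(c) We have $v\in J^M_{\gamma A}u$ if and only if $v=u-Sp$ for some $p$ with $u\in A^{-1}p+Sp$.
\end{proof}

For commuting $\sa,\sfb\succ0$ and $c\in\mathbb R$, define
\[
\Omega_c(p,q)=\|p\|_\sa^2+\ip pq+\|q\|_\sfb^2-c\ip{p}{p+q}.
\]
With $\sk=\sa+\sfb-I$ and $\sd=\frac{1-c}2I-\sfb$, we have
\begin{equation}\label{Om}
\Omega_c(p,r-p)=\ip{\sk p}{p}+2\ip{\sd p}{r}+\ip{\sfb r}{r}.
\end{equation}
Minimization over $q$ shows that
\begin{equation}\label{schur}
\Omega_c\ge0\iff\sa\succeq cI+\tfrac14(1-c)^2\sfb^{-1}.
\end{equation}
We call $\Omega_c$ \emph{coercive} if it dominates a positive multiple of $\|p\|^2+\|q\|^2$.

\begin{lemma}\label{param}
Let {\rm(A4)} hold. Take $(\sa,\sfb)=(\sa_A,\sa_B)$ if $j\in\{1,2\}$ and $(\sa,\sfb)=(\sa_B,\sa_A)$ if $j=3$, so that $\sk=(\beta-\rho)M/\gamma$. Let $a_l,b_l,k_l$ be the numbers obtained from $\sa,\sfb,\sk$ on replacing $M$ by $m_l$.
\begin{itemize}
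\item[(a)] {\rm(C1)} is equivalent to $4a_lb_l\ge1$ for $l=1,2$. For $j\in\{2,3\}$, {\rm(C$j$)} is equivalent to
\begin{equation}\label{meet}
\rho\le\beta\quad\text{and}\quad|b_1-b_2|\le\sqrt{b_1k_1}+\sqrt{b_2k_2}.
\end{equation}
The same is true with strict inequalities.
\item[(b)] If {\rm(C$j$)} holds, then $\rho\le\beta$ and $\Omega_c\ge0$ for some $c\in(-1,1)$, with $c=0$ if $j=1$. If {\rm(C$j$)} holds strictly, $\Omega_c$ can be taken coercive.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The case $j=1$ is immediate. For $j=2$, the second inequality in \eqref{meet} reads $\beta(m_2-m_1)\le\sqrt{\beta(\beta-\rho)}\,(m_1+m_2)$, and squaring gives (C2). For $j=3$ and $\rho\ge0$, multiply that inequality by $\gamma$. For $j=3$ and $\rho<0$, both (C3) and \eqref{meet} hold strictly, because $b_l,k_l>|\rho|m_l/\gamma$.

(b) Write $M=m_1\Theta+m_2(I-\Theta)$ with $0\preceq\Theta\preceq I$. Since $\Omega_c$ is affine in $M$, it is the sum of the form for $m_1I$ evaluated at $(\Theta^{1/2}p,\Theta^{1/2}q)$ and the form for $m_2I$ evaluated at $((I-\Theta)^{1/2}p,(I-\Theta)^{1/2}q)$. It is therefore enough to find one $c$ that works for both $m_1I$ and $m_2I$.

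For $j=1$, the value $c=0$ works by (a), and $k_l\ge2\sqrt{a_lb_l}-1\ge0$. Let $j\ne1$. By \eqref{Om}, the form for $m_lI$ is nonnegative if $(1-c)/2$ lies in
\[
I_l=\big[b_l-\sqrt{b_lk_l},\;b_l+\sqrt{b_lk_l}\big],
\]
and coercive if $(1-c)/2$ lies in the interior. The right endpoint of $I_l$ is positive. The left endpoint is less than $1$, because $k_l>b_l-1$. By \eqref{meet}, the intervals $I_1$, $I_2$ and $(0,1)$ thus meet pairwise, so they have a common point. In the strict case the same holds for their interiors.
\end{proof}

For a locally integrable $h$ and a locally Lipschitz curve $X$ on $[0,\infty)$, put
\[
(\K h)(t)=\int_0^te^{s-t}h(s)\,ds,\qquad\tilde X=\K\dot X .
\]
Then $\frac d{dt}\tilde X=\dot X-\tilde X$. Relations involving derivatives are understood almost everywhere. The next lemma gives inequalities of Zames--Falb type in the form we need.

\begin{lemma}\label{filter}
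Let $P$ be $\sa$-cocoercive, let $x$ be a locally Lipschitz curve, and set $p=Px$, $\xi=x-\sa p$.
\begin{itemize}
\item[(a)] $\ip{\dot p}{\dot\xi}\ge0$ and $\K\ip{\tilde p}{\tilde\xi}\ge0$.
\item[(b)] If $P$ is a gradient, then $\K\ip{\tilde p}{\dot\xi}\ge0$ and $\K\ip{\dot p}{\tilde\xi}\ge0$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\nu=\delta_0+e^s\,ds$, so that $\nu([0,t])=e^t$. Integration by parts gives
\begin{equation}\label{avg}
e^t\tilde X(t)=\int_{[0,t]}\big(X(t)-X(s)\big)\,d\nu(s).
\end{equation}
Thus $\bar X=X-\tilde X$ is the $\nu$-average of $X$ over $[0,t]$, and its derivative is $X-\bar X$.

(a) Cocoercivity says that $\ip{p(s)-p(s')}{\xi(s)-\xi(s')}\ge0$. This gives the first claim. It also shows that
\[
\Gamma:=\overline{\ip p\xi}-\ip{\bar p}{\bar\xi}=\frac{e^{-2t}}2\iint_{[0,t]^2}\ip{p(s)-p(s')}{\xi(s)-\xi(s')}\,d\nu(s)\,d\nu(s')\ge0 .
\]
Since $\Gamma(0)=0$ and $\dot\Gamma+\Gamma=\ip{\tilde p}{\tilde\xi}$, we have $\Gamma=\K\ip{\tilde p}{\tilde\xi}$.

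(b) Let $P=\nabla f$. By \eqref{interp}, the function
\[
D(t,s)=f(x(t))-f(x(s))-\ip{p(s)}{x(t)-x(s)}-\tfrac12\|p(t)-p(s)\|_\sa^2
\]
is nonnegative. It vanishes for $t=s$, and
\[
\tfrac{d}{dt}D(t,s)=\ip{p(t)-p(s)}{\dot\xi(t)},\qquad\tfrac d{dt}D(s,t)=\ip{\dot p(t)}{\xi(t)-\xi(s)}.
\]
By \eqref{avg} and Fubini's theorem, the two quantities in (b) equal $e^{-t}\int_{[0,t]}D(t,s)\,d\nu(s)$ and $e^{-t}\int_{[0,t]}D(s,t)\,d\nu(s)$, respectively.
\end{proof}

\section{Convergence of the trajectories}\label{s3}

\subsection{Operator framework}

We begin with the autonomous system
\begin{equation}\label{auto}
\dot u=Tu-u,\qquad u(0)=u_0,
\end{equation}
where $T$ is a product of $I-P$ and $I-Q$. The order of the factors is recorded by $\sigma\in\{0,1\}$, and $x,y$ denote the points at which $P,Q$ are evaluated:
\[
\begin{array}{llll}
\sigma=0:&T=(I-Q)(I-P),&x=u,&y=u-Pu;\\[2pt]
\sigma=1:&T=(I-P)(I-Q),&y=u,&x=u-Qu.
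\end{array}
\]
In both cases the fixed points $u^*$ of $T$ correspond to the solutions of
\begin{equation}\label{equil}
y^*=x^*-Px^*,\qquad x^*=y^*-Qy^*.
\end{equation}

\begin{proposition}\label{core}
Let $\sa,\sfb\succ0$ commute, with $\sk=0$ or $\sk\succ0$, and let $\Omega_c\ge0$ for some $c\in(-1,1)$. Let $P$ be $\sa$-cocoercive and $Q$ be $\sfb$-cocoercive. If $c\neq0$, assume that $P$ is a gradient. Let $u^*\in\Fix T$, let $u$ solve \eqref{auto}, and put $R=\|u_0-u^*\|$. Then the following hold, with $C$ depending only on $\sa,\sfb,c$.
\begin{itemize}
\item[(i)] $\|u(t)-u^*\|\le CR$ and $\int_0^t\|\dot u\|^2\le C(1+\sqrt t)R^2$. If $c=0$, then $\|u(t)-u^*\|$ is nonincreasing.
\item[(ii)] $\|\dot u(t)\|=o(t^{-1/4})$. If $\Omega_c$ is coercive or $\sk=0$, then $\dot u\in L^2$ and $\|\dot u(t)\|=o(t^{-1/2})$. If $\Omega_c$ is coercive, then $Px-Px^*$ and $Qy-Qy^*$ belong to $L^2$.
\item[(iii)] If $\sk\succ0$, then $\|Px-Px^*\|^2+\|Qy-Qy^*\|^2\le C\|u-u^*\|\,\|\dot u\|$.
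\item[(iv)] $(x(t),y(t))$ converges weakly to a solution of \eqref{equil}.
\end{itemize}
\end{proposition}

\begin{proof}
Since $T$ is Lipschitz, $u$ exists for all $t\ge0$, and $u$ and $\dot u$ are locally Lipschitz. Replacing $P$ by $P(x^*+\cdot)-Px^*$ and $Q$ by $Q(y^*+\cdot)-Qy^*$, we may assume that $u^*=x^*=y^*=0$ and $P0=Q0=0$. Put
\[
p=Px,\quad q=Qy,\quad\xi=x-\sa p,\quad\eta=y-\sfb q,\quad z=q+\sigma\dot q .
\]
Then $\ip p\xi\ge0$ and $\ip q\eta\ge0$. For both values of $\sigma$,
\begin{gather}
\dot u=-p-q,\qquad x=u-\sigma q,\qquad y=u-(1-\sigma)p,\label{rel1}\\
\dot x=-p-z,\qquad x-p=y+\sigma\dot y,\qquad x-p-\sfb z=\eta+\sigma\dot\eta.\label{rel2}
\end{gather}
We use two identities, both obtained by expanding. First, by \eqref{rel1},
\begin{equation}\label{id0}
\ip p\xi+\ip q\eta+\Omega_0(p,q)=\ip{u}{u-Tu}.
\end{equation}
Second, any curves $X,Y,Z$ with $\dot X=-Y-Z$ satisfy
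\begin{equation}\label{id1}
\tfrac12\tfrac d{dt}\|X\|^2+\ip{Y}{X-\sa Y}+\ip{Z}{X-Y-\sfb Z}+\Omega_c(Y,Z)=c\ip{Y}{\dot X}.
\end{equation}

\emph{Step 1: the first energy.}
If $c\ne0$, write $P=\nabla f$ with $f(0)=0$. Let $h=\frac12\|\cdot\|^2-cf$, the last term being absent if $c=0$. By \eqref{schur}, $\sa-cI\succ0$, so $cP$ is a strict contraction when $c>0$. Hence $h$ is strongly convex for either sign of $c$, and $h(x)$ is comparable to $\|x\|^2$.

Apply \eqref{id1} to $(x,p,z)$. By Lemma \ref{filter}(a),
\[
\ip{z}{\eta+\sigma\dot\eta}=\ip q\eta+\sigma\tfrac d{dt}\ip q\eta+\sigma\ip{\dot q}{\dot\eta}\ge\sigma\tfrac d{dt}\ip q\eta .
\]
Therefore
\begin{equation}\label{E}
\dot E+\omega\le0,\qquad\text{where }E=h(x)+\sigma\ip q\eta,\quad\omega=\Omega_c(p,z)\ge0 .
\end{equation}
Since $E(0)\le CR^2$, we get $\|x\|\le CR$ and $\int_0^\infty\omega\le CR^2$. The equation $y+\sigma\dot y=x-p$ then gives $\|y\|\le CR$. So $\|u\|\le CR$, and $u,x,y,p,q$ are bounded and have bounded derivatives.

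\emph{Step 2: integral bounds.}
The form \eqref{Om} is given by a positive operator $\mathcal G$ on $H\times H$, and $\|\mathcal G\zeta\|^2\le\|\mathcal G\|\ip{\mathcal G\zeta}{\zeta}$. Taking $\zeta=(p,-\dot x)$ gives
\begin{equation}\label{rows}
\|\sk p-\sd\dot x\|^2+\|\sd p-\sfb\dot x\|^2\le C\omega .
\end{equation}
If $\Omega_c$ is coercive, then $\|p\|^2+\|\dot x\|^2\le C\omega$. If $\sk=0$, positivity of $\mathcal G$ forces $\sd=0$, and again $\|\dot x\|^2\le C\omega$. In these two cases $\int_0^\infty\|\dot x\|^2\le CR^2$.

If $\sk\succ0$, then $\sk^{-1}\sd$ is self-adjoint, and \eqref{rows} yields
\[
\|p\|_\sa^2\le\ip px\le\tfrac12\tfrac d{dt}\ip{\sk^{-1}\sd x}{x}+CR\sqrt\omega,\qquad\|\dot x\|^2\le C(\|p\|^2+\omega).
\]
Thus in all cases
\begin{equation}\label{intx}
\int_0^t\|\dot x\|^2\le CR^2+CR\int_0^t\sqrt\omega .
\end{equation}
The right side is at most $C(1+\sqrt t)R^2$. It is also $o(\sqrt t)$, because $\int_{s}^t\sqrt\omega\le(t\int_{s}^\infty\omega)^{1/2}$ for every $s\le t$. Moreover,
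\begin{equation}\label{intu}
\int_0^t\|\dot u\|^2\le CR^2+C\int_0^t\|\dot x\|^2 .
\end{equation}
This is trivial for $\sigma=0$. For $\sigma=1$, \eqref{rel2} gives $\dot u+\ddot u=\dot x-\dot p$, so $\|\dot u\|^2+\frac d{dt}\|\dot u\|^2\le C\|\dot x\|^2$. Since $q=-\dot u-p$, all the integral statements in (i) and (ii) follow.

\emph{Step 3: pointwise rates.}
In this step $C$ may also depend on $R$. We construct a function $W\ge0$ such that, for $t\ge4$,
\begin{equation}\label{goal}
\|\dot u(t)\|^2\le\frac Ct\int_{t/2}^tW+Ce^{-t/4},\qquad\int_0^tW\le C+C\int_0^t\|\dot x\|^2 .
\end{equation}
By Step 2, this gives $t\|\dot u(t)\|^2=o(\sqrt t)$ in general, and $t\|\dot u(t)\|^2\to0$ when $\dot x\in L^2$. These are the rates in (ii).

Suppose first that $c=0$. Identity \eqref{id0} also holds for the increments between two arbitrary points, so $I-T$ is monotone. Hence $\|u\|$ and $\|\dot u\|$ are nonincreasing. This completes (i), and \eqref{goal} holds with $W=\|\dot u\|^2$.

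Now let $c\ne0$. Put $\varepsilon(t)=e^{-t}\dot u(0)$ and
\[
X=\tilde x+\varepsilon,\qquad Z=(1-\sigma)\tilde q+\sigma\dot q,\qquad\Xi=X-\sa\tilde p=\tilde\xi+\varepsilon .
\]
Integration by parts gives $\tilde p+\tilde q=-\K\ddot u=\tilde u+\varepsilon-\dot u$. With \eqref{rel1}, it follows that
\begin{equation}\label{X}
X=\dot u+\tilde p+(1-\sigma)\tilde q,
\end{equation}
and then
\[
\dot X=\dot x-X=-\tilde p-Z,\qquad X-\tilde p-\sfb Z=(1-\sigma)(\tilde\eta+\varepsilon)+\sigma\dot\eta .
\]
So \eqref{id1} applies to $(X,\tilde p,Z)$. Since $\dot\Xi=\dot\xi-\Xi$, its right side can be rewritten in two ways:
\begin{align*}
\ip{\tilde p}{\dot X}&=\tfrac d{dt}\big(\tfrac12\|\tilde p\|_\sa^2\big)+\ip{\tilde p}{\dot\xi}-\ip{\tilde p}{\Xi}\\
&=\tfrac d{dt}\big(\tfrac12\|\tilde p\|_\sa^2+\ip{\tilde p}{\Xi}\big)-\ip{\dot p}{\Xi}+\ip{\tilde p}{\Xi}.
\end{align*}
We use the first expression if $c<0$ and the second if $c>0$. Accordingly, define
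\[
\begin{array}{lll}
c<0:&V=\frac12\|X\|^2+\frac{|c|}2\|\tilde p\|_\sa^2,&\Pi=\ip{\tilde p}{\dot\xi};\\[5pt]
c>0:&V=\frac12\|X-c\tilde p\|^2+\frac c2\|\tilde p\|_{\sa-cI}^2,&\Pi=\ip{\dot p}{\tilde\xi}.
\end{array}
\]
In both cases $V$ is comparable to $\|X\|^2+\|\tilde p\|^2$. Outside the term $\dot V$, the vector $\varepsilon$ occurs only in products with bounded functions. With $\omega_1=\Omega_c(\tilde p,Z)\ge0$, identity \eqref{id1} therefore gives
\[
\dot V+\omega_1+(1-|c|)\ip{\tilde p}{\tilde\xi}+|c|\,\Pi+(1-\sigma)\ip{\tilde q}{\tilde\eta}+\sigma\ip{\dot q}{\dot\eta}\le Ce^{-t}.
\]
Apply $\K$ to this inequality. By Lemma \ref{filter}, the last four terms on the left become nonnegative. For $W=\K V$ we have $\dot W=\K\dot V+e^{-t}V(0)$, and so
\begin{equation}\label{W}
\dot W+\K\omega_1\le Ce^{-t/2}.
\end{equation}

Since $\sfb\succ0$, we have $\|Z\|^2\le C(\|\tilde p\|^2+\omega_1)$. Then \eqref{X} gives $\|\dot u\|^2\le C(V+\omega_1)$. Also $\|\ddot u\|\le C\|\dot u\|$, so $\|\dot u(t)\|\le C\|\dot u(\tau)\|$ for $\tau\in[t-2,t]$. Using these facts and \eqref{W}, we obtain for $t\ge4$ and $0\le s\le t-1$
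\[
\|\dot u(t)\|^2\le C\int_{t-1}^t\K\big(\|\dot u\|^2\big)\le C\int_{t-1}^t(W+\K\omega_1)\le C\big(W(s)+e^{-s/2}\big).
\]
Averaging over $s\in[t/2,t-1]$ proves the first inequality in \eqref{goal}. Next, $\|\dot p\|\le C\|\dot x\|$ and the Cauchy--Schwarz inequality give $V\le C\K(\|\dot x\|^2)+Ce^{-2t}$. The second inequality in \eqref{goal} follows, because $\int_0^t\K\varphi\le\int_0^t\varphi$ for $\varphi\ge0$.

\emph{Step 4: weak convergence.}
By \eqref{Om}, $\Omega_0(p,q)\ge\|p\|_\sk^2-C\|p\|\,\|\dot u\|$. So \eqref{id0} gives
\[
\ip p\xi+\ip q\eta+\|p\|_\sk^2\le C\|u\|\,\|\dot u\| .
\]
This proves (iii), since $q=-p-\dot u$ and $\|\dot u\|\le C\|u\|$. It also shows that $\ip q\eta\to0$, so $h(x(t))$ has a limit by \eqref{E}.

Now return to the original coordinates. We have shown that
\begin{equation}\label{breg}
\lim_{t\to\infty}\big[h(x(t))-\ip{\nabla h(x^*)}{x(t)}\big]\quad\text{exists for every solution of \eqref{equil}.}
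\end{equation}
Let $t_n\to\infty$ be such that $x_n=x(t_n)\rightharpoonup x'$ and $p_n=Px_n\rightharpoonup p'$. We identify the limit by an argument in the spirit of \cite{Sv}. Put $y'=x'-p'$ and $\pi_n=p_n-p'\rightharpoonup0$. Since $\dot u\to0$, the points $y_n=y(t_n)$ satisfy
\[
Qy_n=-p'-\pi_n+o(1),\qquad y_n-y'=x_n-x'-\pi_n+o(1)
\]
in norm. Cocoercivity of $P$ at $(x_n,x')$ and of $Q$ at $(y_n,y')$ now gives
\begin{align*}
\|\pi_n\|_\sa^2+\|p'-Px'\|_\sa^2&\le\ip{\pi_n}{x_n-x'}+o(1),\\
\|\pi_n\|_\sfb^2+\|p'+Qy'\|_\sfb^2&\le-\ip{\pi_n}{x_n-x'}+\|\pi_n\|^2+o(1).
\end{align*}
Adding and using $\sk\succeq0$, we find $Px'=p'=-Qy'$. Hence every weak sequential cluster point of $(x,y)$ solves \eqref{equil}.

If $x'$ and $x''$ come from two such cluster points, \eqref{breg} shows that $\ip{\nabla h(x')-\nabla h(x'')}{x(t)}$ converges. Thus $\ip{\nabla h(x')-\nabla h(x'')}{x'-x''}=0$, and $x'=x''$ by strong convexity. Since $y'=x'-Px'$, this proves (iv).
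\end{proof}

We now treat \eqref{BF} and \eqref{FB} together. Let $T$ be the composite operator of the system. Let $w$ and $v$ be the points at which $J^M_{\gamma A}$ and $B$ are evaluated:
\[
(w,v)=(u,J^M_{\gamma A}u)\ \text{ for \eqref{BF}},\qquad(w,v)=(u-\gamma M^{-1}Bu,\,u)\ \text{ for \eqref{FB}}.
\]

\begin{theorem}\label{main}
Let {\rm(A1)--(A5)} hold. Suppose that $(A,B)\in\mathcal P_j$ and that {\rm(C$j$)} holds, for some $j\in\{1,2,3\}$. Then each of the systems \eqref{BF} and \eqref{FB} has a unique locally absolutely continuous solution $u$, with the following properties.
\begin{itemize}
\item[(i)] $\|u(t)-u^*\|\le C\|u_0-u^*\|$ for all $u^*\in\Fix T$, with $C$ independent of $u_0$ and $u^*$. If $j=1$, then $\|u(t)-u^*\|_M$ is nonincreasing.
\item[(ii)] $u(t)\rightharpoonup u_\infty\in\Fix T$ and $v(t)\rightharpoonup v_\infty\in\Zer(A+B)$.
\item[(iii)] $\|u(t)-Tu(t)\|=o(\Lambda(t)^{-1/4})$.
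\item[(iv)] If {\rm(C$j$)} holds strictly, or if $\rho=\beta$, then
\[
\|u(t)-Tu(t)\|=o(\Lambda(t)^{-1/2})\quad\text{and}\quad\int_0^\infty\lambda\|u-Tu\|^2<\infty .
\]
\item[(v)] If $\rho<\beta$, then $B$ is constant on $\Zer(A+B)$, and both $Bv(t)-Bv_\infty$ and $A^M_\gamma w(t)+Bv_\infty$ tend to $0$ in norm. If {\rm(C$j$)} holds strictly, both belong to $L^2(\lambda\,dt)$.
\item[(vi)] If $\rho<\beta$ and one of $A$, $B$, $A^M_\gamma$, $B^M_{-\gamma}$ is uniformly monotone, then $u(t)\to u_\infty$ in norm.
\item[(vii)] If $\rho<\beta$ and one of these four operators is strongly monotone, then $T$ has a unique fixed point $u^*$, and there are $C,\delta>0$, independent of $u_0$, such that
\[
\|u(t)-u^*\|\le Ce^{-\delta\Lambda(t)}\|u_0-u^*\|.
\]
\end{itemize}
\end{theorem}

\begin{proof}
By Proposition \ref{normal}, $T$ is Lipschitz. If $U$ is the solution for $\lambda\equiv1$, then $U\circ\Lambda$ is a solution for $\lambda$, as in \cite[Section 4]{BC17}. It is the only one by Gronwall's lemma. So we may take $\lambda\equiv1$.

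(i)--(v) Let $(P,Q)=(\hat A,\hat B)$ if $j\in\{1,2\}$, and $(P,Q)=(\hat B,\hat A)$ if $j=3$. By Proposition \ref{normal} and Lemma \ref{param}, the curve $S^{-1/2}u$ solves \eqref{auto}, and the hypotheses of Proposition \ref{core} hold. The points $x,y$ are $S^{-1/2}w$ and $S^{-1/2}v$, in some order. System \eqref{equil} becomes
\[
v^*=J^M_{\gamma A}w^*,\qquad w^*=v^*-SBv^*.
\]
Its solutions correspond to the points $v^*\in\Zer(A+B)$, and they satisfy $A^M_\gamma w^*=-Bv^*$. Also, $\sk\succ0$ if $\rho<\beta$, and $\sk=0$ if $\rho=\beta$. The statements now follow from Proposition \ref{core}. In (v), $B$ is constant on $\Zer(A+B)$ because $Bv(t)\to Bv^*$ for every zero $v^*$.

(vi) Fix $u^*\in\Fix T$ and put $N=\|A^M_\gamma w-A^M_\gamma w^*\|+\|Bv-Bv^*\|$. By Proposition \ref{core}(iii),
\begin{equation}\label{N}
N^2\le C\|u-u^*\|\,\|\dot u\|\to0 .
\end{equation}
The pairs
\[
(w-SA^M_\gamma w,\,A^M_\gamma w),\quad(v,Bv),\quad(w,A^M_\gamma w),\quad(v-SBv,\,Bv)
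\]
lie in the graphs of the four operators. Each differs from its value at $u^*$ by a pair $(\Delta,\Delta')$ with $\|\Delta-(u-u^*)\|\le CN$ and $\|\Delta'\|\le N$. So $\ip{\Delta}{\Delta'}\to0$. Uniform monotonicity gives $\Delta\to0$, hence $u\to u^*$.

(vii) The proof of (vi) applies to every fixed point, so there is only one. Strong monotonicity gives $\|\Delta\|\le CN$. Hence $\|u-u^*\|\le CN$, and \eqref{N} yields $\|u-u^*\|\le C\|\dot u\|$. Apply (i) from each initial time $s\in[0,t]$, and then Proposition \ref{core}(i):
\[
t\|u(t)-u^*\|^2\le C\int_0^t\|u(s)-u^*\|^2ds\le C(1+\sqrt t)\|u_0-u^*\|^2 .
\]
So there is a time $t_0$, independent of $u_0$, after which the distance to $u^*$ is at least halved. Iterating this and using (i) proves the claim.
\end{proof}

\begin{remark}
For $M=I$, the hypothesis $\gamma<2\min\{\alpha,\beta\}$ implies that (C1) holds strictly and that $\rho<\beta$. So Theorem \ref{main} contains \cite[Theorem 3.2]{GSY} in this case, and it removes the additional parameter condition used there for exponential stability. For general $M$, the hypothesis stated in \cite{GSY} is $\gamma<2\|M\|\min\{\alpha,\beta\}$. Example \ref{circle} shows that this does not imply convergence. Condition (C1) is its exact replacement.
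\end{remark}

\subsection{Function framework}

For monotone operators, a single convex potential removes all restrictions on the parameters.

\begin{theorem}\label{func}
Let $A$ be maximally monotone, and let {\rm(A2)}, {\rm(A3)} and {\rm(A5)} hold. Assume that $A=\partial f$ for a proper lower semicontinuous convex $f$, or that $B=\nabla g$ for a convex $g$. Let $\gamma>0$ and $M\succ0$ be arbitrary.
\begin{itemize}
\item[(i)] For both \eqref{BF} and \eqref{FB}, the trajectory $u(t)$ converges weakly, $v(t)\rightharpoonup v_\infty\in\Zer(A+B)$, $Bv(t)\to Bv_\infty$, and $\|u(t)-Tu(t)\|=o(\Lambda(t)^{-1/2})$.
\item[(ii)] If $A=\partial f$ and $B=\nabla g$, then $(f+g)(v(t))-\min(f+g)=o(\Lambda(t)^{-1/2})$ along \eqref{BF}.
\end{itemize}
\end{theorem}

\begin{proof}
For $\rho=0$, assumption (A4) holds, and (C2) and (C3) hold strictly. So (i) follows from Theorem \ref{main}. In (ii), we have $S^{-1}(u-Tu)=A^M_\gamma u+\nabla g(v)\in\partial(f+g)(v)$. The claim follows from the subgradient inequality and the boundedness of $v$.
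\end{proof}

Part (i) for \eqref{FB}, with $A=\partial f$, $M=I$ and $\lambda\equiv1$, gives a positive answer to the question in \cite[Remark 4.3]{AA}.

\section{Examples}\label{s4}

\begin{theorem}\label{sharp}
Fix $j\in\{1,2,3\}$, $\beta>0$, $\rho\in\mathbb R$, $0<m_1\le m_2$ and $\gamma>\max\{0,\rho m_2\}$. Let $\lambda\equiv1$, and let $\psi$ be any positive function with $\psi(t)\to0$. In each case below there are a Hilbert space, a metric $M$ with spectrum $\{m_1,m_2\}$, and a pair $(A,B)\in\mathcal P_j$ with linear graphs satisfying {\rm(A1)--(A3)}, such that each of \eqref{BF} and \eqref{FB} has a trajectory with the stated property.
\begin{itemize}
\item[(a)] If {\rm(C$j$)} fails, then $\|u(t)\|\to\infty$. Here $H=\mathbb R^4$.
\item[(b)] If {\rm(C$j$)} holds but not strictly, and $\rho<\beta$, then
\[
\limsup_{t\to\infty}\frac{t^{1/4}\|u(t)-Tu(t)\|}{\psi(t)}=\infty .
\]
\item[(c)] If {\rm(C$j$)} holds, the same conclusion is true with $t^{1/2}$ in place of $t^{1/4}$.
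\end{itemize}
\end{theorem}

\begin{proof}
Let $(\cdot|\cdot)$ be the Hermitian product of $\mathbb C^2$, linear in the first variable. Regard $\mathbb C^2$ as a real Hilbert space with $\ip\cdot\cdot=\operatorname{Re}(\cdot|\cdot)$. Take $M=\operatorname{diag}(m_1,m_2)$, and $\sa,\sfb$ as in Lemma \ref{param}. By Proposition \ref{normal}, it suffices to construct an $\sa$-cocoercive matrix $P$ and a $\sfb$-cocoercive matrix $Q$, with $P$ Hermitian if $j\neq1$, and to study \eqref{auto}. Assumption (A3) then holds by linearity. The two products of $I-P$ and $I-Q$ have the same eigenvalues, so we compute with $T=(I-Q)(I-P)$.

If $\rho>\beta$, take $P=\sa^{-1}$ and $Q=\sfb^{-1}$. Then $T-I=-\sk\sa^{-1}\sfb^{-1}\succ0$, which proves (a) in this case. From now on let $\rho\le\beta$.

\emph{Step 1: real vectors.}
We find $p_0,r\in\mathbb R^2$ with $r\ne0$, orthogonal if $j\ne1$, such that
\[
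\omega_0:=\Omega_0(p_0,r-p_0)=\sum_{l=1}^2\big[k_lp_{0,l}^2+(1-2b_l)p_{0,l}r_l+b_lr_l^2\big]
\]
is negative in case (a) and zero in case (b).

Let $j=1$. The polynomial $k_ls^2+(1-2b_l)s+b_l$ has discriminant $1-4a_lb_l$. By Lemma \ref{param}(a), for some $l$ it takes a negative value in case (a), and it has a root in case (b), where $k_l>0$. We take vectors supported on that coordinate.

Let $j\neq1$ and $\rho<\beta$. Take $r_l=(k_l/b_l)^{1/4}$ and $p_0=\pm(1/r_1,-1/r_2)$. For one of the signs,
\[
\omega_0=2\big(\sqrt{b_1k_1}+\sqrt{b_2k_2}-|b_1-b_2|\big),
\]
and Lemma \ref{param}(a) applies. If $j\ne1$ and $\rho=\beta$, we are in case (a), with $k_l=0$ and $b_1\ne b_2$. Then $r=(1,1)$ and a suitable multiple $p_0$ of $(1,-1)$ give $\omega_0<0$.

After scaling both vectors, we may assume that $\|r\|=1$.

\emph{Step 2: the matrices.}
For $|\theta|\le1$, small $\epsilon>0$ and $\mu\in\mathbb R$, put
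\[
x=(\theta+\mathrm i/\epsilon)\,r,\qquad p=p_0+\mu\frac{x}{\|x\|^2},\qquad q=r-p .
\]
Then $(x|p)=(\theta+\mathrm i/\epsilon)\ip r{p_0}+\mu$, which is real if $j\ne1$. For small $\epsilon$, uniformly in $\theta$, the intermediate value theorem gives a $\mu$ with $|\mu|\le\|p_0\|+\|p_0\|_\sa^2+1$ and
\begin{equation}\label{ex1}
\ip xp=\|p\|_\sa^2 .
\end{equation}
We have $\operatorname{Re}p=p_0+O(\epsilon^2)$ and $\operatorname{Im}p=O(\epsilon)$. The value $\Omega_0(p,q)$ is the sum of the values of $\Omega_0$ on the real parts and on the imaginary parts. Hence $\Omega_0(p,q)\le\omega_0+C_0\epsilon^2$, with $C_0>0$ independent of $\theta$ and $\epsilon$.

In case (a), fix $\theta$ with $\max\{-1,\omega_0\}<\theta<0$. In case (b), take $\theta=C_0\epsilon^2$. For small $\epsilon$ we then have
\begin{equation}\label{ex2}
\ip{x-p}{q}-\|q\|_\sfb^2=\theta-\Omega_0(p,q)\ge0 .
\end{equation}
Define
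\[
Pz=\frac{(z|p)}{(x|p)}\,p,\qquad Qz=\frac{(z|q)}{(x-p\,|\,q)}\,q,
\]
with $P=0$ if $p=0$ and $Q=0$ if $q=0$. For $p\ne0$, \eqref{ex1} gives
\[
\ip{Pz}{z}=\frac{|(z|p)|^2}{|(x|p)|^2}\ip xp=\|Pz\|_\sa^2 .
\]
So $P$ is $\sa$-cocoercive, and it is Hermitian if $j\ne1$. In the same way, $Q$ is $\sfb$-cocoercive by \eqref{ex2}. Since $Px=p$ and $Q(x-p)=q$, we get $Tx-x=-r$. Thus $T-I$ has the eigenvalue
\[
\zeta=-(\theta+\mathrm i/\epsilon)^{-1},\qquad\operatorname{Re}\zeta=-\frac{\theta}{\theta^2+\epsilon^{-2}} .
\]
In case (a), $\operatorname{Re}\zeta>0$, and the trajectory starting at an eigenvector tends to infinity.

\emph{Step 3: slow decay.}
In case (b), $\operatorname{Re}\zeta\ge-C_0\epsilon^4$ and $|\zeta|\ge\epsilon/2$. Choose large $t_n\to\infty$ with $\psi(t_n)\le4^{-n}$. Form the Hilbert direct sum of the examples with $\epsilon=t_n^{-1/4}$. Cocoercivity and self-adjointness pass to the sum. Let the $n$th component of $u_0$ be an eigenvector for $\zeta$ of norm $2^{-n}$. Then
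\[
\|u(t_n)-Tu(t_n)\|\ge2^{-n-1}e^{-C_0}t_n^{-1/4},
\]
which proves (b).

For (c), take $P=0$ and $Q=(\|\sfb\|+\mathrm i/\epsilon)^{-1}I$, which is $\sfb$-cocoercive. Now $\operatorname{Re}\zeta\ge-\|\sfb\|\epsilon^2$ and $|\zeta|\ge\epsilon/2$ for small $\epsilon$. Repeat the construction with $\epsilon=t_n^{-1/2}$.
\end{proof}

\begin{example}\label{circle}
On $H=\mathbb C$, let $Az=\mathrm iz/5$ and $Bz=z/(1+3\mathrm i)$. Then $\rho=0$ and $\beta=1$. For $M=I$, $\gamma=5$ and $\lambda\equiv1$, both systems read $\dot u=\frac{\mathrm i}2u$, so every nonzero trajectory is a circle. Now let $A$ and $B$ act in the same way on each coordinate of $\mathbb C^2$, and take $M=\operatorname{diag}(1,3)$. Then $\alpha=5$ and $\gamma<6=2\|M\|\min\{\alpha,\beta\}$, but the first coordinate still rotates.
\end{example}

\begin{example}
Let $\beta=1$ and $\rho=3/4$. For $M=I$, the result of \cite{GSY} covers $3/2<\gamma<2$, and conical averagedness covers $1<\gamma<3$. The exact ranges under (A4) are as follows.
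\[
\begin{array}{c|ccc}
(m_1,m_2)&\mathcal P_1&\mathcal P_2&\mathcal P_3\\ \hline
(1,1)&1\le\gamma\le3&\gamma>3/4&\gamma>3/4\\
(1,3)&\gamma=3&\gamma>9/4&\gamma\ge3
\end{array}
\]
If $m_2>3m_1$, no step size works for all of $\mathcal P_2$, whereas every sufficiently large step size works for all of $\mathcal P_3$.
\end{example}

\section{Conclusions}

Conditions (C1), (C2) and (C3) describe exactly when the systems \eqref{BF} and \eqref{FB} converge on the three classes considered. The answer does not depend on the order of the two steps. The optimal exponent of the residual is $1/2$ inside each region and at $\rho=\beta$, and it is $1/4$ on the rest of the boundary.

For the smaller class $\mathcal P_2\cap\mathcal P_3$, our results give the exact condition $\rho\le\beta$ when $M$ is a multiple of the identity, and convergence for all parameters when $\rho\le0$. When $\rho>0$ and $m_1<m_2$, each of (C2) and (C3) is sufficient for that class, but we have not determined its exact region.

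\end{document}
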